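# An extended disjunctive cause criterion for effects that adjustment cannot identify

Claude

*Autonomous unpublished manuscript*

## Abstract

VanderWeele and Shpitser (2011) showed that adjusting for the measured causes of treatment or outcome removes confounding whenever some subset of the measured pretreatment covariates blocks all backdoor paths. We extend this guarantee to effects that no adjustment identifies. Treatment and outcome are categorical and the causal diagram is unknown. The investigator knows only which covariates cause the treatment and which cause the outcome other than through treatment. Under positivity and a faithfulness condition, our criterion returns the causal effect in the original setting. It also does so whenever the true diagram identifies the effect by any formula and some covariate, not necessarily a known one, is a conditional instrument. The instrument need not be assumed if every covariate that affects the outcome other than through treatment does so directly. We prove that no criterion based on the same information can dispense with faithfulness or, in general, with the instrument. Faithfulness is generic when the covariates and unmeasured variables are continuous or have sufficiently many levels.

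**Keywords:** Causal inference; confounding; covariate selection; identification; Verma constraints

## 1. Introduction

An investigator who must control for confounding seldom knows the whole causal diagram. The disjunctive cause criterion of VanderWeele and Shpitser (2011) asks for much less. It selects each pretreatment covariate that causes the treatment or the outcome, and their main theorem says that this set blocks all backdoor paths if any subset of the covariates does.

Later work has kept the premise that some adjustment is valid. Richardson, Robins and Wang (2018) derived the theorem from a result on inducing paths. Guo, Lundborg and Zhao (2022) state it, under faithfulness, with conditional ignorability as the premise, and observe that no weaker premise can justify adjustment. Perković et al. (2018) and van der Zander, Liśkiewicz and Textor (2019) construct sets with the same property for joint treatments and more general graphs. VanderWeele (2019) recommends removing known instruments, and Guo and Zhao (2023) find adjustment sets by questioning the investigator further.

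An effect can, however, be identified although every adjustment is biased. The best known case is the napkin graph (Pearl and Mackenzie, 2018; Guo et al., 2025). Complete identification algorithms exist (Shpitser and Pearl, 2006; Huang and Valtorta, 2006), as do methods for checking a proposed formula (Freni, Henckel and Weichwald, 2026), but they take the diagram as input. Methods that use only conditional independences (Entner, Hoyer and Spirtes, 2013; Jaber, Zhang and Bareinboim, 2019) cannot recognize the napkin graph, which has none.

In this paper we weaken the premise of the disjunctive cause theorem without asking for the diagram. Our criterion keeps the disjunctive cause answer unless certain reweighted versions of the observed distribution contradict it, and in that case it uses them to correct the answer. Assuming positivity and faithfulness, it is right if some adjustment is valid. It is also right if the effect is identified in any way and the covariates include a conditional instrument. We show by counterexample that faithfulness and the instrument cannot be omitted.

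Several ingredients are borrowed. The reweighting is a form of the fixing operation of Richardson et al. (2023), which Bhattacharya, Nabi and Shpitser (2022) use for estimation. The equalities we examine are Verma constraints (Robins, 1986; Verma and Pearl, 1990). The use of an instrument-like variable to verify unconfoundedness follows Entner et al. (2013). The closest work is that of Bhattacharya and Nabi (2022), who verify the front-door conditions by one Verma constraint. Their faithfulness assumption stipulates that a reweighting which reveals a constraint represents an identified intervention. We search over many reweightings and do not assume this, so the main task is to show that the invalid ones cannot mislead.

Section 2 sets out notation. Section 3 gives the criterion and the main theorem. Section 4 examines the assumptions, Section 5 gives a numerical illustration, and Section 6 concludes. Graphical material and proofs are in the Appendix.

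## 2. Causal Inference and Identification

Let $A$ be the treatment, $Y$ the outcome and $C$ the measured covariates. An unknown directed acyclic graph $G$ governs these and some unmeasured variables. No covariate is a descendant of $A$ or $Y$, and $Y$ is not an ancestor of $A$. Both $A$ and $Y$ have a fixed finite number of levels, at least two.

A *model* on $G$ gives each variable a strictly positive conditional distribution given its parents, called its mechanism. A model is *finite* if each variable has finitely many levels, at least two. It is *continuous* if all variables other than $A$ and $Y$ take values in $[0,1]$ and all mechanisms have continuous densities; sums are then read as integrals. We write $P$ for the distribution and $Y_a$ for the outcome when $A$ is set to $a$. We fix $a$ and $y$ and seek $\theta=P(Y_a=y)$, from which the usual effect measures follow.

Let $L$ be the covariates that cause $Y$ other than through $A$. Let $S$ consist of $L$ and the covariates that cause $A$, so that $S$ is the disjunctive cause set. As in Example 1 of VanderWeele and Shpitser (2011), these two sets are known. Put

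$$h(l)=P(Y_a=y\mid L=l),\qquad h_0(l)=\sum_s P(s\mid l)\,P(y\mid a,s).$$

Then $\theta=\sum_l P(l)h(l)$, while adjustment for $S$ gives $\sum_l P(l)h_0(l)$. The disjunctive cause theorem implies that $h_0=h$ if some subset of $C$ blocks all backdoor paths from $A$ to $Y$.

We say that the effect is *identified* if the diagram and a positive distribution of $(C,A,Y)$ always determine the distribution of $Y_a$, for each $a$. In this definition we add the arrow $A\to Y$ if it is absent, so that identification does not rest on presuming that treatment does nothing.

We call $Z\in S\setminus L$ an *instrument* if some set of other covariates d-separates $Z$ from $Y$ once $A$ is deleted from $G$. Thus conditional instruments are included.

## 3. An Extended Disjunctive Cause Criterion

Given a distribution $q$, a *step* that sets $Z$ to $z$ given a set $B$ replaces $q$ by

$$q'(x)=\frac{q(x,Z=z)}{q(Z=z\mid B)},$$

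a distribution of the remaining variables. This is inverse probability weighting with a covariate in the role of the exposure. A *plan* $\pi$ has three parts, carried out in order starting from $P$.

1. A first stage of zero or more steps sets distinct members of $L$. Each $B$ consists of other members of $L$ not yet set. We write $K$ for the variables set in this stage and $k$ for their values.
2. A second stage of one or more steps sets distinct members of $S\setminus L$ to values $t$. Each $B$ consists of members of $S$ that the plan never sets.
3. Adjustment is made for a set $R$ of members of $S\setminus L$ that the plan never sets.

There are finitely many plans, and they can be listed without knowing $G$. If $q_{k,t}$ is the distribution after both stages, define

$$\psi_\pi(k,t)=\sum_r q_{k,t}(r)\,q_{k,t}(y\mid a,r),\qquad \alpha_\pi(k,t)=q_{k,t}(A=a).$$

For a function $g$ of $l$, let $M_\pi g(k)$ be the mean of $g(L)$ after the first stage. It is an average, with positive weights, over the $l$ with $l_K=k$. Functions of $k$ will also be regarded as functions of $l$. For each plan, consider three statements about the observed distribution:

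- (E1) For every $k$, $\psi_\pi(k,t)$ does not depend on $t$.
- (E2) For every $k$, $\alpha_\pi(k,t)$ does not depend on $t$.
- (E3) For all $k$ and $t$, $\psi_\pi(k,t)=M_\pi h_0(k)$.

A model is *faithful* if each of these statements that holds in it also holds in every finite model on $G$. In other words, none of them holds by numerical accident.

A plan *passes* if (E1) holds and (E2) fails. Changing $t$ then moves the treatment but not the adjusted outcome probability. For a passing plan we write $h_\pi(l)=\psi_\pi(l_K,t)$. A function $g$ of $l$ is *compatible* if $M_\pi g=h_\pi$ for every passing plan $\pi$.

The *extended disjunctive cause criterion* is as follows. If $h_0$ is compatible, as it is when no plan passes, put $\hat h=h_0$. Otherwise put $\hat h=h_\pi$ for any passing plan whose $h_\pi$ is compatible, and give no answer if there is none. Report $\sum_l P(l)\hat h(l)$.

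**Theorem 1.** *Consider a faithful finite or continuous model on $G$. Suppose that either*

*(i) some subset of $C$ blocks all backdoor paths from $A$ to $Y$, or*

*(ii) the effect is identified and some covariate is an instrument.*

*Then the extended criterion gives an answer, every permitted choice of $\hat h$ equals $h$, and the value reported is $P(Y_a=y)$. Moreover, if every member of $L$ has a directed path to $Y$ with no measured intermediate, then (i) or (ii) holds whenever the effect is identified.*

Condition (i) is the premise of the original theorem, and under it the two criteria agree. Under (ii) the investigator need not know the identifying formula, the order of the covariates, or which covariate is the instrument. The last sentence covers, for example, every diagram in which the covariates affect the outcome only through treatment. For faithful models on the diagrams it covers, the criterion succeeds whenever an identification algorithm supplied with the true diagram would.

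**Example 1.** In the napkin graph, $C_1\to C_2\to A\to Y$, an unmeasured $U_1$ causes $C_1$ and $A$, and an unmeasured $U_2$ causes $C_1$ and $Y$. Here $L=\emptyset$ and $S=\{C_1,C_2\}$. Without adjustment the path $A\leftarrow C_2\leftarrow C_1\leftarrow U_2\to Y$ is open, and adjusting for either covariate opens $A\leftarrow U_1\to C_1\leftarrow U_2\to Y$. So (i) fails. But the effect is identified and $C_2$ is an instrument given $C_1$, so (ii) holds.

**Example 2.** Let $C_1\to C_2\to C_3\to A\to Y$, with further arrows from $C_2$ to $A$ and $Y$. Give each of the pairs $(A,C_1)$, $(C_1,C_3)$ and $(C_3,Y)$ its own unmeasured common cause. Here $L=\{C_1,C_2\}$, and (i) again fails. The construction in the Appendix shows that the effect is identified by

$$\theta=\sum_{c_2}P(c_2)\sum_{c_3}q_{c_2}(c_3)\,q_{c_2}(y\mid a,c_3),\tag{1}$$

where $q_{c_2}$ results from setting $C_2$ to $c_2$ given $C_1$. No covariate is an instrument. If we add a covariate $C_4$ whose only edge is $C_4\to A$, then (ii) holds, and in faithful models the criterion recovers $\theta$.

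## 4. Additional Results on the Assumptions

The first result says that faithfulness is typical. Its proof uses the familiar argument for conditional independences (Meek, 1995; see Boeken, Forré and Mooij, 2024, for topological versions).

**Proposition 1.** *Fix $G$.*

*(a) There is an $n_0$ such that, if all variables other than $A$ and $Y$ have at least $n_0$ levels, Lebesgue-almost every finite model is faithful.*

*(b) The faithful continuous models contain a set that is open and dense among continuous models in the supremum norm.*

The second result shows that the added assumptions of Theorem 1 are not peculiar to our criterion.

**Proposition 2.** *In each of the following cases there are two finite models with the same $L$, the same $S$ and the same distribution of $(C,A,Y)$, but different values of $\theta$.*

*(a) One model satisfies (i). The other is faithful and satisfies (ii).*

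*(b) Both models are faithful. One satisfies (i), and in the other the effect is identified.*

By (a), a rule based on $L$, $S$ and the observed distribution can be right in the faithful models under (ii) only by giving up some unfaithful models under (i). By (b), no such rule is right for all identified effects, even under faithfulness.

## 5. Numerical Illustration

We use Example 1 with binary variables and compute population values. Let $U_1$ and $U_2$ be independent fair coins. Listing pairs in the order $00,01,10,11$, let

$$P(C_1=1\mid U_1,U_2)=0.1,\ 0.7,\ 0.9,\ 0.3,\qquad P(C_2=1\mid C_1)=0.2+0.6C_1,$$

$$P(A=1\mid C_2,U_1)=0.1,\ 0.7,\ 0.9,\ 0.5,\qquad P(Y=1\mid A,U_2)=0.1+0.2A+0.6U_2.$$

For $a=y=1$ we have $\theta=0.6$, whereas adjustment for $S$ gives $0.669$. The plans with one step give the following values.

| $Z$ | $B$ | $R$ | $\psi(0)$ | $\psi(1)$ | $\alpha(0)$ | $\alpha(1)$ |
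|---|---|---|---|---|---|---|
| $C_2$ | $C_1$ | $\emptyset$ | 0.600 | 0.600 | 0.400 | 0.700 |
| $C_2$ | $C_1$ | $C_1$ | 0.621 | 0.603 | 0.400 | 0.700 |
| $C_2$ | $\emptyset$ | $\emptyset$ | 0.689 | 0.632 | 0.364 | 0.676 |
| $C_2$ | $\emptyset$ | $C_1$ | 0.704 | 0.634 | 0.364 | 0.676 |
| $C_1$ | $C_2$ | $\emptyset$ | 0.617 | 0.584 | 0.540 | 0.560 |
| $C_1$ | $C_2$ | $C_2$ | 0.655 | 0.569 | 0.540 | 0.560 |
| $C_1$ | $\emptyset$ | $\emptyset$ | 0.686 | 0.629 | 0.420 | 0.620 |
| $C_1$ | $\emptyset$ | $C_2$ | 0.717 | 0.620 | 0.420 | 0.620 |

The plans that set both covariates give $\psi=0.759,0.551,0.483,0.655$ and $\alpha=0.34,0.74,0.46,0.66$. Of all the statements (E1)–(E3), only (E1) for the first row holds. The diagram implies that statement, so the model is faithful. The first plan passes and contradicts adjustment for $S$, and the criterion reports $0.6$.

## 6. Concluding Remarks

Under positivity and faithfulness, the knowledge used by the disjunctive cause criterion suffices for more than adjustment. If a conditional instrument has been measured, it suffices for every identified effect. Instruments are often discarded because they can inflate variance and amplify bias. Theorem 1 gives a reason to record them.

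For finite models the criterion yields an estimator. With $n$ independent observations, treat a difference as zero if its plug-in estimate is below $n^{-1/4}$ in absolute value, and choose among plans in a fixed order. There are finitely many differences, each estimated at rate $n^{-1/2}$, so all decisions are correct with probability tending to one. Under the conditions of Theorem 1, the delta method then gives asymptotic normality. This statement is pointwise, not uniform over models.

Two limitations remain. The number of plans grows faster than exponentially in $|S|$, and we give no efficient search. Also, although Theorem 1 applies to every faithful finite model, we have not proved that faithfulness is typical on every diagram when variables have few levels.

## Appendix

### A.1 Graphical background

For measured variables, write $u\to v$ if $G$ has a directed path from $u$ to $v$ with no measured intermediate. Write $u\leftrightarrow v$ if some unmeasured variable has such a path to both. Let $G[W]$ be the resulting graph restricted to $W$. Its *districts* are the connected components of its $\leftrightarrow$ edges. Each variable counts among its own ancestors. Let $Q[W]$ be the distribution of $W$ when all other measured variables are set by intervention; it depends only on $W$ and the parents of $W$.

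Since $L$ contains its own measured ancestors, we can fix a topological order listing $L$, then $S\setminus L$, then $A$, then $Y$. We use four published facts.

**(F1)** If $W'\subseteq W$ contains its own ancestors in $G[W]$, then $Q[W']$ is the margin of $Q[W]$ on $W'$ (Tian and Pearl, 2002).

**(F2)** $Q[W]$ is the product of $Q[\Delta]$ over the districts $\Delta$ of $G[W]$, and $Q[\Delta]=\prod_{v\in\Delta}Q[W](v\mid\text{predecessors of }v\text{ in }W)$ (Tian and Pearl, 2002). In particular, if $\Delta$ is the district of $Y$, then
$$Q[W](y\mid W\setminus Y)=Q[\Delta]\Big/\sum_Y Q[\Delta].\tag{2}$$

**(F3)** Let $D$ be the district of $Y$ in $G[L\cup\{Y\}]$. Suppose $W\supseteq D\cup\{A\}$, the graph $G[W]$ has a single district, and every member of $W$ is an ancestor of $D$ in $G[W]$. Then the effect is not identified (Shpitser and Pearl, 2006; Huang and Valtorta, 2006).

**(F4)** Let $u,v$ be measured, neither an ancestor of the other, and let $W$ be their measured ancestors. Some measured set d-separates $u$ and $v$ if and only if they lie in different districts of $G[W]$ (Verma and Pearl, 1990; Richardson and Spirtes, 2002).

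Let $V_0=S\cup\{A,Y\}$, and let $\Delta_0$ be the district of $Y$ in $G[V_0]$. Applying (F4) with the arrows out of $A$ removed shows that (i) holds if and only if $A\notin\Delta_0$.

### A.2 What a passing plan computes

**Lemma 1.** *Suppose a plan satisfies (E1) in every finite model on $G$ and violates (E2) in some finite model on $G$. Then $\psi(k,t)=q_{k,t}(Y_a=y)$ in every finite model on $G$.*

*Proof.* Let $X$ consist of the ancestors of $C\cup\{A\}$ other than $A$, measured or not. It contains neither $Y$ nor a descendant of $A$. Take any finite model, and put

$$e(x)=P(A=a\mid x),\qquad g(x)=P(y\mid a,x)=P(Y_a=y\mid x).$$

The steps reweight by a function of $S$ that is determined by the distribution of $S$. So the distribution of $X$ under $q=q_{k,t}$ does not involve $e$, and

$$\psi(k,t)=\Psi(e):=\sum_r q(r)\frac{E_q(eg\mid r)}{E_q(e\mid r)}.$$

We show that $\Psi$ is constant as $e$ ranges over the $(0,1)$-valued functions of the parents of $A$.

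Take a second model, marked by primes, in which $\alpha'(k',t')\ne\alpha'(k',t'')$. Build a third model on $G$ as follows. Each member of $X$ is a pair, and the two coordinates follow the two models independently. Let $A=a$ with probability $e(x)+\eta\,d(x)e'(x')$, where $d$ is any function of the parents of $A$ and $|\eta|$ is small. The other levels of $A$ share the remaining probability equally. All other variables follow the first model and read only first coordinates.

Each step preserves the independence of the two coordinates and acts on them separately. At the setting $((k,k'),(t,t'))$, the third model therefore has

$$\psi=\sum_{r'}q'(r')\,\Psi\{e+\eta\,E_{q'}(e'\mid r')\,d\},\qquad q'=q'_{k',t'}.$$

The derivative at $\eta=0$ is $\alpha'(k',t')$ times the derivative of $\Psi$ at $e$ in direction $d$. By (E1) in the third model, this product is unchanged when $t''$ replaces $t'$. Hence the directional derivative is zero for all $e$ and $d$. So $\Psi$ equals its value at a constant $e$, which is $E_q g=q(Y_a=y)$. ∎

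**Lemma 2.** *Suppose that $q_{k,t}(Y_a=y)$ does not depend on $t$ in any finite model on $G$. Then it equals $M_\pi h(k)$ in every finite model on $G$.*

*Proof.* Delete $A$ from $G$ and substitute $a$ in the remaining mechanisms, so that $Y$ now stands for $Y_a$. Let $O$ be the variables that are not ancestors of $Y$ in this graph. Denote the second-stage steps by $(Z_1,B_1),\dots,(Z_m,B_m)$. The set $O$ contains every $Z_j$ and all children of its own members, and it is disjoint from $L$.

After the first stage the joint distribution is $P_0=\lambda\prod_{u\in O}f_u$. Here the $f_u$ are mechanisms, and $\lambda$ is a distribution of the variables outside $O$ that does not involve them. Also $\lambda(Y=y)=M_\pi h(k)$. Fix $k$ and $\lambda$, and let $\mu$ be the common value of $q_{k,t}(Y=y)$.

We first show that $\mu$ is affine in each $f_v$, $v\in O$. Let $f_v=(1-p)f'+pf''$ for two mechanisms $f',f''$. Then $\mu(p)$ is a rational function. Fix $p_0\in\mathbb C\cup\{\infty\}$, and let $\operatorname{ord}$ denote order of vanishing at $p_0$, negative at a pole. It suffices to prove that $\operatorname{ord}\mu\ge0$ for finite $p_0$ and $\operatorname{ord}\mu\ge-1$ for $p_0=\infty$.

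*Step 1: other expressions for $\mu$.* We define arrays $P_1,\dots,P_m$. Each $P_j$ is $\lambda$ times one factor for each $u\in O$, and is a function of the variables other than $Z_1,\dots,Z_j$. To obtain $P_j$ from $P_{j-1}$, replace the factors of $Z_j$ and of its children by new positive factors in which the argument $Z_j$ is dropped. A new factor for $u\notin\{Z_1,\dots,Z_j\}$ must sum to one over $u$. If the factor of $v$ is replaced, its replacement is $(1-p)g'+pg''$, with $g'$ and $g''$ of the kind just described. The other new factors do not depend on $p$. The new entries form a vector $\xi_j$, which ranges over an open subset $\Xi_j$ of a real affine space.

Starting from $w_0=1$, put

$$d_{jb}=\sum_{B_j=b}w_{j-1}P_{j-1},\qquad n_{jb}=\sum_{B_j=b}w_{j-1}P_j,\qquad w_j=w_{j-1}\frac{d_{jB_j}}{n_{jB_j}},$$

where the sums run over configurations with $B_j=b$. We claim that, for all choices of the $\xi_j$ and all $p\in[0,1]$,

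$$\mu(p)=\sum_{Y=y}w_mP_m.\tag{3}$$

To see this, give each $Z_j$ a new level $*$ and define mechanisms indexed by a small $\epsilon>0$. Consider a variable $u\in O$ and a configuration of its parents in which the starred ones are exactly those among $Z_1,\dots,Z_j$, for some $0\le j\le m$.

- If $u\in\{Z_1,\dots,Z_j\}$, let $u=*$ with probability $\epsilon$ times its factor in $P_j$.
- Otherwise, let the distribution of $u$ given $u\ne*$ be its factor in $P_j$.

These prescriptions are consistent, because the factor of $u$ changes only when $u$ or one of its parents becomes starred. Let any unspecified probability of $*$ be $\epsilon$, and any unspecified distribution on the old levels be uniform. This gives a finite model with the same $\lambda$.

The probability that $Z_1,\dots,Z_j$ are starred and all other variables take given old levels is $\epsilon^j\{P_j+O(\epsilon)\}$. Configurations with further stars have probability $O(\epsilon^{j+1})$. No $B_j$ contains a variable with a starred level. By induction on $j$, at the setting $t=(*,\dots,*)$ the denominator in step $j$ is $\epsilon\{n_{jb}/d_{jb}+o(1)\}$, and the accumulated weight is $\epsilon^{-j}\{w_j+o(1)\}$. So as $\epsilon\to0$, $q_{k,t}(Y=y)$ tends to the right side of (3). At a setting made of old levels it tends to $\mu(p)$. The two quantities are equal by hypothesis, which proves (3).

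*Step 2: a choice without poles.* Suppose $\xi_1,\dots,\xi_{j-1}$ have been chosen. For each old level $z$ of $Z_j$, substituting $Z_j=z$ in the factors of $P_{j-1}$ gives a point $\xi^z\in\Xi_j$, and

$$\sum_z n_{jb}(\xi^z)=d_{jb}.$$

Thus for each $b$ there is a $z$ with $\operatorname{ord}n_{jb}(\xi^z)\le\operatorname{ord}d_{jb}$. The Laurent coefficient of $n_{jb}$ at the order $\operatorname{ord}n_{jb}(\xi^z)$ is a polynomial in $\xi_j$ that does not vanish identically on $\Xi_j$. Choose $\xi_j$ so that these finitely many polynomials are all nonzero. Then $\operatorname{ord}(d_{jb}/n_{jb})\ge0$ for every $b$.

After all $m$ choices, every entry of $w_m$ has nonnegative order. Every entry of $P_m$ is a polynomial in $p$ of degree at most one. Since (3) is an identity of rational functions, the required bound on $\operatorname{ord}\mu$ follows. The choices depend on $p_0$ but $\mu$ does not, so $\mu$ is affine in $p$.

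*Step 3: removing the mechanisms.* Go through $O$ in reverse topological order, replacing each mechanism by the uniform distribution. We claim that this never changes $\mu$. When $v$ is reached, its children already ignore it. Permuting the levels of $v$ in $f_v$ then merely relabels $v$. If $v$ is one of the $Z_j$, this amounts to changing $t$, which does not matter by hypothesis. So $\mu$ is invariant under these permutations. Being affine in $f_v$, it is unchanged when $f_v$ is replaced by its average over them, which is uniform.

At the end, the members of $O$ are independent of one another and of everything else. The second stage then leaves $\lambda$ unchanged, and $\mu=\lambda(Y=y)=M_\pi h(k)$. ∎

### A.3 A plan that recovers $h$

In this subsection we add $A\to Y$ if it is absent; models on $G$ remain models on the larger graph. The following recursion is that of the identification algorithm. Let $\Delta_i$ be the district of $Y$ in $G[V_i]$. If $A\notin\Delta_i$, stop and put $\kappa=i$. Otherwise let $V_{i+1}$ be the ancestors of $D$ in $G[\Delta_i]$. Each $V_i$ contains $D\cup\{A\}$. If $V_{i+1}=V_i$, then (F3) applies to $V_i$. So the recursion stops whenever the effect is identified.

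**Lemma 3.** *Under (ii) there is a plan $\pi^*$ such that $\psi_{\pi^*}(l_K,t)=h(l)$ for all $l,t$ in every finite model on $G$, and such that (E2) fails in some finite model on $G$.*

*Proof.* For $i<\kappa$ let $J_i=V_i\setminus\Delta_i$, let $J$ be the union of these sets, and fix values for $J$. For $Z\in J_i$ with value $z$, let $E_Z$ be its predecessors in $V_i$, and put

$$\omega_Z=1(Z=z)\big/Q[V_i](z\mid E_Z).$$

Throughout, $Q[V_i]$ is evaluated at the fixed values of $J_0,\dots,J_{i-1}$. For every initial segment $I$ of the order and every $i\le\kappa$, we claim that

$$\text{the margin on }V_i\cap I\text{ of }\ P\prod_{Z\in(J_0\cup\dots\cup J_{i-1})\cap I}\omega_Z\ \text{ is }Q[V_i\cap I].\tag{4}$$

For $i=0$ this is (F1). Suppose it holds for $i$. By (F1), $Q[V_i\cap I]$ is the product over $v\in V_i\cap I$ of $Q[V_i](v\mid\text{predecessors in }V_i)$. The weights for $J_i\cap I$ cancel the corresponding factors. What remains is $Q[\Delta_i\cap I]$, by (F2) and (F1). Its margin on $V_{i+1}\cap I$ is $Q[V_{i+1}\cap I]$, by (F1). This proves (4).

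Now set the members of $J$ in topological order, each $Z$ given $E_Z\setminus J$. We show by induction that the step for $Z$ multiplies the current distribution by $\omega_Z$. Let $Z\in J_i$, and let $I$ end at $Z$. The weights already applied are those in (4) and those of predecessors of $Z$ in $J_i\cup J_{i+1}\cup\cdots$. The latter are functions of $E_Z$, so they do not alter the conditional distribution of $Z$ given $E_Z$. By (4), that distribution is $Q[V_i](z\mid E_Z)$. The members of $E_Z\cap J$ have already been set, which completes the induction. Hence these steps produce the margin $Q[V_\kappa]$ on $V_\kappa$.

Let $L'=L\cap V_\kappa$. After the steps for $J\cap L$, insert steps that set the members of $L'$ given $\emptyset$, and remove $L'$ from the later conditioning sets. The inserted steps simply condition on $L'$. All later conditioning sets contained $L'$, so the resulting margin is $Q[V_\kappa](\cdot\mid l')$. Take $R=V_\kappa\cap(S\setminus L)$.

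Because $A\notin\Delta_\kappa$, the district of $Y$ is the same in $G[V_\kappa]$ and $G[V_\kappa\setminus A]$. By (2), $Q[V_\kappa](y\mid a,r,l')=Q[V_\kappa\setminus A](y\mid r,l')$. By (F1), the two distributions have the same margin on the covariates. Therefore

$$\psi=Q[V_\kappa\setminus A](y\mid l')=Q[L'\cup\{Y\}](y\mid l')=\frac{Q[D]}{\sum_YQ[D]}=Q[L\cup\{Y\}](y\mid l)=h(l).\tag{5}$$

The second equality is (F1), and the third and fourth are (2). No instrument has been used so far. In Example 2 the recursion stops with $J=\{C_2\}$ and $R=\{C_3\}$, and (5) gives (1).

It remains to find a second-stage step that moves the treatment.

*Case 1: some member of $S\setminus L$ lies outside $V_\kappa$.* Follow a directed path from it to $A$; all covariates on this path lie in $S\setminus L$. Let $Z$ be the last one outside $V_\kappa$. It is a parent of a member of $V_\kappa$, so it cannot lie in any $\Delta_i\setminus V_{i+1}$. Hence $Z\in J\setminus L$, and $Z$ is set in the second stage.

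*Case 2: $S\setminus L\subseteq V_\kappa$.* There is as yet no second-stage step. Let $Z$ be an instrument, and let $B$ be its ancestors in $S\setminus L$ other than itself. Add the step that sets $Z$ given $B$, and remove $Z$ from $R$. The set $W=L'\cup B\cup\{Z,Y\}$ contains its own ancestors in $G[V_\kappa\setminus A]$. In $G[W]$, neither $Z$ nor $Y$ has a child, and by (F4) they lie in different districts. By (F1) and (F2), they are independent given $(B,L')$ under $\tilde Q=Q[V_\kappa\setminus A]$. The new plan therefore has

$$\psi=\sum_b\tilde Q(b\mid l')\,\tilde Q(y\mid z,b,l')=\tilde Q(y\mid l')=h(l).$$

In both cases $G$ has a directed path from $Z$ to $A$ on which the plan sets no other variable. Let $Z$ be a fair coin. Let each intermediate variable on the path copy its predecessor with probability $0.9$. Let $A=a$ with probability $0.9$ or $0.1$ according as its predecessor is $1$ or $0$. Let all other variables be independent and uniform. In this model $\alpha=P(A=a\mid Z=z)$, which depends on $z$. ∎

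### A.4 Detecting the failure of adjustment

**Lemma 4.** *If (i) fails, there is a finite model on $G$ in which $M_\pi h_0\ne M_\pi h$ for every plan $\pi$.*

*Proof.* Since $A\in\Delta_0$, there is a path $A\leftrightarrow\cdots\leftrightarrow Y$ whose intermediates lie in $S$. Give each edge an independent bit that equals $1$ with probability $\epsilon$. The bit is generated at the unmeasured source of the edge and carried to both ends by unmeasured variables, which may be vectors. Let each intermediate covariate equal $1$ if its two bits differ and $0$ otherwise, and let all other covariates equal $0$. Let $A=a$ exactly when the first bit is $1$, and $Y=y$ exactly when the last bit is $1$.

Then $P(y\mid a,S=0)=1$ and $P(Y_a=y)=\epsilon$, and $P(S=0)\to1$ as $\epsilon\to0$. Mixing each mechanism with a sufficiently small uniform component gives positive models with $P(L=0)\to1$, $h_0(0)\to1$ and $h(0)\to0$. Steps divide only by numbers that are at most one, so at $k=0$ the average $M_\pi$ gives $l=0$ weight at least $P(L=0)$. Thus $M_\pi h_0(0)\to1$ and $M_\pi h(0)\to0$. ∎

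### A.5 Proof of Theorem 1

We first note that an identity among $\psi$, $\alpha$, $h$, $h_0$, $M_\pi h$ and $M_\pi h_0$ that holds in all finite models on $G$ also holds in continuous ones. These quantities are built from the mechanisms by products, integrals, evaluations, and quotients with denominators bounded away from zero. They are therefore continuous in the supremum norm. Averaging continuous mechanisms over the cells of a fine grid approximates them uniformly by step functions, and these represent finite models.

Let $\pi$ pass in the given model. By faithfulness, (E1) holds in all finite models. Also (E2) fails in some finite model, by the preceding paragraph if the given model is continuous. Lemmas 1 and 2 give

$$h_\pi=M_\pi h\quad\text{for every passing plan }\pi.\tag{6}$$

So $h$ is compatible. Under (i) we have $h_0=h$, and the criterion selects it.

Now suppose (ii) holds and (i) fails. By Lemma 3 and faithfulness, $\pi^*$ passes and $h_{\pi^*}=h$. In every finite model, $h$ depends only on the first-stage variables $K^*$ of $\pi^*$, so $\psi_{\pi^*}=h=M_{\pi^*}h$. By Lemma 4, (E3) fails for $\pi^*$ in some finite model, and hence in the given one. So $h_0$ is not compatible, while $h_{\pi^*}$ is, and the criterion gives an answer.

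Let $h_\pi$ be any permitted choice, with first-stage variables $K$. Compatibility gives $M_{\pi^*}h_\pi=h$. Consider the class of all $l$ with given values on $K\cap K^*$. Let $c$ be the maximum of $h$ on this class, attained at $l^\circ$. By (6), $h_\pi\le c$ on the class. Now $c=h(l^\circ)$ is a positively weighted average of $h_\pi$ over the $l$ that agree with $l^\circ$ on $K^*$, so $h_\pi=c$ at all such $l$. These $l$ realize every value of $K\setminus K^*$, so $h_\pi=c$ on the whole class. Since $h_\pi$ is in turn a positively weighted average of $h\le c$, also $h=c$ on the class. Hence $h_\pi=h$.

For the last assertion, suppose that the effect is identified, (i) fails, and every member of $L$ is a parent of $Y$ in $G[V_0]$. Add $A\to Y$ if necessary. If $S\setminus L\subseteq\Delta_0$, then every member of $\Delta_0$ is an ancestor of $Y$ in $G[\Delta_0]$: members of $L$ directly, and the other covariates through $S\setminus L$ and $A$. This contradicts (F3). So some $Z\in S\setminus L$ lies outside $\Delta_0$. By (F4), applied with $A$ deleted, it is an instrument. ∎

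### A.6 Proof of Proposition 1

There are finitely many statements (E1)–(E3). For each one that fails in some finite model on $G$, choose such a model and a difference of two terms that is nonzero in it. A model is faithful if all the chosen differences are nonzero.

(a) Let $n_0$ be the largest number of levels in the chosen models. Splitting a level into equally likely copies, which children treat alike, does not change the differences. So with at least $n_0$ levels, each difference is a rational function of the mechanisms that is not identically zero. Its zero set is Lebesgue-null.

(b) Represent each chosen model by step functions, and evaluate its difference at interior points of the cells. Smooth the mechanisms near the cell boundaries and renormalize, keeping them bounded above and away from zero. By dominated convergence, sufficiently slight smoothing gives a continuous model in which the difference is still nonzero.

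Along the segment from any continuous model to this one, the difference is real analytic, because the operations listed in A.5 preserve analytic dependence on a parameter. It is not identically zero, so it is nonzero arbitrarily near the starting model. The set on which it is nonzero is thus dense, and it is open by continuity. A finite intersection of such sets is open and dense. ∎

### A.7 Proof of Proposition 2

Let $C=S$. We first show that, for any $L\subseteq S$, every positive finite distribution $P$ arises from a model that satisfies (i) and has these sets $L$ and $S$. Draw a complete acyclic graph on $L$, arrows from $L$ to all other measured variables, arrows from $S$ to $A$, and $A\to Y$. Add an unmeasured $U$ with arrows to $Y$ and to each member of $T=S\setminus L$. The parents of $A$ are $S$, so (i) holds.

Take the mechanisms of $L$ and $A$ from $P$. Let $U=(U_l)_l$ list independent values of $T$, one for each $l$. Each member of $T$ copies its coordinate of $U_L$, with a small independent probability of error. Let $\Gamma$ be the resulting transition matrix from $U_L$ to $T$. Let $U_l$ have distribution $\rho_l$, and let $Y$ have mechanism $f(y\mid a,l,U_l)$. The model reproduces $P$ if, for all $y,a,l$,

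$$\Gamma\rho_l=P(T=\cdot\mid l),\qquad \Gamma\{\rho_l\,f(y\mid a,l,\cdot)\}=P(T=\cdot\mid l)\,P(y\mid a,l,T=\cdot).$$

For $\Gamma$ near the identity these equations have positive, correctly normalized solutions. In this model $\theta$ is the value given by adjustment for $S$.

(a) Apply the construction to the distribution in Section 5. The two values of $\theta$ are $0.6$ and about $0.669$.

(b) Use the diagram of Example 2, without $C_4$. Evans (2018) proves that the distributions generated by a diagram with unrestricted unmeasured variables form a set of the same dimension as its nested Markov model. That dimension is full if every nonempty set of measured variables is the union of a recursive head and a subset of its tail, in his terminology. Here the pairs (head | tail) are

$$(C_1\mid\emptyset),\quad(C_2\mid C_1),\quad(C_3\mid C_2),\quad(C_1C_3\mid C_2),\quad(A\mid C_2C_3),\quad(C_1A\mid C_2C_3),$$

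$$(Y\mid C_2A),\quad(C_3Y\mid C_2A),\quad(C_1Y\mid C_2C_3A),$$

and they yield all 31 nonempty sets. By Carathéodory's theorem, applied to one unmeasured variable at a time, a fixed finite number of unmeasured levels suffices. The polynomial map from mechanisms to distributions therefore has full rank somewhere, and hence at some positive model. So the finite models on this diagram generate a nonempty open set $\mathcal O$ of distributions.

No statement (E1)–(E3) holds for all positive distributions. To violate them, let $P(y\mid a,s)$ and $P(a\mid s)$ be nonconstant functions of a second-stage variable alone. Nor does (1) always equal the adjusted value. Indeed, if $C_3$, $A$ and $(C_1,C_2,Y)$ are mutually independent, the two are

$$\sum_{c_1,c_2}P(c_1)P(c_2)P(y\mid c_1,c_2)\quad\text{and}\quad\sum_{c_1,c_2}P(c_1,c_2)P(y\mid c_1,c_2),$$

which can differ when $C_1$ and $C_2$ are dependent.

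All of these are equalities between rational functions, so some $P\in\mathcal O$ satisfies none of them. Every model that generates this $P$ is faithful. One such model lies on the diagram of Example 2 and has $\theta$ given by (1). Another is supplied by the construction above and has $\theta$ equal to the adjusted value. These two values differ. ∎
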